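# ONLINE NONNEGATIVE MATRIX FACTORIZATION WITH OUTLIERS: A CORRECTED CONVERGENCE THEOREM AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the theorem of Zhao and Tan that online Nonnegative Matrix Factorization (NMF) with outliers converges almost surely to an optimal dictionary. As printed, the theorem is false: in a 2 × 1 example satisfying all of its assumptions, the loss stays bounded away from its minimum with probability arbitrarily close to one. We then give a short proof of the corrected conclusion, which is the one in the authors' extended version: the losses converge, and the dictionaries approach the set of stationary points. The proof uses the Azuma–Hoeffding inequality and an elementary argument along each run. It needs no quasi-martingales, no empirical process theory and no $O(1/t)$ bound on the steps. It also allows an unbounded feasible set and non-unique codes.

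*Index Terms*— Online Learning, Nonnegative Matrix Factorization, Majorization-Minimization, Almost Sure Convergence

## 1. INTRODUCTION

Online NMF learns a nonnegative dictionary from a stream of samples. Each sample is encoded with the current dictionary, which is then refitted to all past codes. Zhao and Tan [1] added a sparse outlier term to this scheme. Their Theorem 3, given with a proof sketch, asserts that the dictionaries converge almost surely to the minimizer $W^*$ of the expected loss. It assumes that the data are bounded, that $W^*$ and the initial dictionary have full column rank, and that the surrogate losses are strongly convex.

Complete proofs exist for a weaker conclusion. The extended version [2] restricts the dictionary to a compact set and proves convergence to the set of stationary points. It follows the method of Mairal *et al.* [3], which has been developed for general surrogates [4, 5] and for dependent data [6, 7]. The shortest proofs we know are those of [4, 5].

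In this paper we show that (i) the stationarity theorem has a more elementary proof, covering the models of both [1] and [2]; (ii) in the model of [1], the rank assumption can be dropped, and every limit point without a zero column is still stationary; and (iii) the global optimality claimed in [1, Theorem 3] is false. Thus we do not prove that theorem as printed. We refute it and prove its corrected form.

## 2. PROBLEM FORMULATION

### 2.1. Notations

Samples $v$ lie in $\mathbb R_+^F$ and dictionaries $W$ in $\mathbb R^{F\times K}$. A *code* $z=(h,r)$ consists of a coefficient vector and an outlier vector. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\sigma(W)$ for the smallest column sum of $W$. Constants in $O(\cdot)$ may depend on the run, but not on the time $t$.

### 2.2. Cost Functions

Let $\mathcal C\subseteq\mathbb R_+^{F\times K}$ and $\mathcal R\subseteq\mathbb R^F$ be closed convex sets containing $0$. Fix $\lambda>0$ and $\nu_1,\nu_2\ge0$, with $\nu_1=0$ if $\mathcal C$ is unbounded. For every real matrix $W$, define

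$$L(v,W,z)=\tfrac12\|v-Wh-r\|^2+\lambda\|r\|_1+\tfrac{\nu_1}2\|W\|^2+\tfrac{\nu_2}2\|z\|^2,$$

$$\ell(v,W)=\inf_{h\ge0,\ r\in\mathcal R}L(v,W,z),\qquad f(W)=\mathbb E_{v\sim\mathcal P}\,\ell(v,W).$$

The *original model* of [1] has $\mathcal C=\mathbb R_+^{F\times K}$, $\mathcal R=\mathbb R_+^F$ and $\nu_1=\nu_2=0$. In [2], the columns of $W$ lie in the unit ball, $\mathcal R$ is a box, and regularizers may be added.

Throughout, $\mathcal P$ has compact support $\mathcal V$. Taking $z=0$ shows that $0\le\ell\le b$ on $\mathcal V\times\mathcal C$ for a constant $b>0$.

We call $\bar W\in\mathcal C$ *stationary* if some matrix $G$ satisfies

$$f(\bar W+D)\le f(\bar W)+\langle G,D\rangle+o(\|D\|)\ \text{ as }D\to0,\qquad \langle G,W-\bar W\rangle\ge0\ \text{ for all }W\in\mathcal C. \tag{1}$$

Here $D$ ranges over all real matrices. If $f$ is differentiable at $\bar W$, then $G=\nabla f(\bar W)$ and (1) is the usual first-order condition.

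### 2.3. Online Algorithm

Start from $W_0\in\mathcal C$. At time $t\ge1$, draw $v_t\sim\mathcal P$ independently of the history $\mathcal F_{t-1}$, choose an optimal code $z_t=(h_t,r_t)$ for $(v_t,W_{t-1})$, and set

$$g_t(W)=L(v_t,W,z_t),\qquad \tilde f_t=\frac1t\sum_{i=1}^t g_i,\qquad W_t\in\arg\min_{W\in\mathcal C}\tilde f_t(W).$$

The minimizations are exact, as in equations (11) and (15) of [1]. Ties may be broken in any $\mathcal F_t$-measurable way. Each $g_t$ is a nonnegative polynomial of degree at most two. It majorizes $\ell(v_t,\cdot)$, with equality at $W_{t-1}$.

## 3. CONVERGENCE ANALYSIS

In this section we first bound the codes and the noise. We then prove the theorem one run at a time.

### 3.1. Two Lemmas

Let $U_n=\{W:\|W\|\le n,\ \sigma(W)\ge1/n\}$, omitting the second condition if $\nu_2>0$. These sets are compact and convex. Their interiors cover the open set $U=\bigcup_nU_n$, which contains every nonnegative matrix with no zero column.

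**Lemma 1** *(a) On $\mathcal V\times U_n$, optimal codes exist and are uniformly bounded, and $\ell(v,\cdot)$ is Lipschitz uniformly in $v$. In particular, $f$ is continuous on $U$.*

*(b) If the optimal code at $W\in U$ is unique for almost every $v$, then $f$ is differentiable at $W$.*

**Proof** (a) Only codes that are no worse than $z=0$ matter. They satisfy

$$\tfrac12\|v-Wh-r\|^2+\lambda\|r\|_1+\tfrac{\nu_2}2\|z\|^2\le\tfrac12\|v\|^2. \tag{2}$$

This bounds $r$ and $Wh$, and also $h$ if $\nu_2>0$. If $\nu_2=0$, we bound $h\ge0$ using

$$\sigma(W)\|h\|_1\le\mathbf 1^\top Wh\le\sqrt F\,\|Wh\|. \tag{3}$$

So the infimum may be taken over one compact set of codes, on which $L$ is uniformly Lipschitz in $W\in U_n$.

(b) This is Danskin's argument [8]. Let $z_D$ be an optimal code at $W+D$. Compactness and uniqueness give $z_D\to z_0$ as $D\to0$. The difference $\ell(v,W+D)-\ell(v,W)$ lies between the values of $L(v,W+D,z)-L(v,W,z)$ at $z=z_D$ and $z=z_0$. Both equal $\langle\nabla_WL(v,W,z_0),D\rangle+o(\|D\|)$. Now integrate, using (a) and dominated convergence. ∎

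Part (b) serves only to identify (1) with the usual condition.

We use the Azuma–Hoeffding inequality [9]: martingale differences with $|X_i|\le c$ satisfy

$$\mathbb P\big(|X_1+\dots+X_t|\ge x\big)\le2\exp\big(-x^2/(2c^2t)\big)\qquad(x>0). \tag{4}$$

By the Borel–Cantelli lemma, such sums are almost surely $O(t^{2/3})$. In particular, almost surely,

$$M_t:=\sum_{i=1}^t\big[\ell(v_i,W_{i-1})-f(W_{i-1})\big]=O(t^{2/3}). \tag{5}$$

The next lemma compares the surrogate directly with $f$. Its uniformity in $W$ comes from the fact that a quadratic has finitely many coefficients.

**Lemma 2** *On almost every run in which $W_t$ eventually stays in some $U_n$,*

$$f(W)\le\tilde f_t(W)+O(t^{-1/3})\quad\text{uniformly on compact subsets of }U. \tag{6}$$

**Proof** It suffices to treat a fixed $n$. Let $\chi_i$ be the indicator of $W_{i-1}\in U_n$. By Lemma 1, the coefficients of $\chi_ig_i$ are bounded by a deterministic constant. Define the polynomial $\bar g_i=\mathbb E[\chi_ig_i\mid\mathcal F_{i-1}]$ coefficientwise.

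Since $g_i\ge\ell(v_i,\cdot)$, almost surely $\bar g_i\ge\chi_if$ at all rational points of $U$, and hence on $U$ by continuity. Apply (4) to each coefficient of $\chi_ig_i-\bar g_i$. Almost surely, uniformly on compact subsets of $U$,

$$t\tilde f_t\ \ge\ \sum_{i\le t}\chi_ig_i\ =\ \sum_{i\le t}\bar g_i+O(t^{2/3})\ \ge\ \Big(\sum_{i\le t}\chi_i\Big)f-O(t^{2/3}).$$

On the runs in question, $\sum_{i\le t}\chi_i=t-O(1)$. ∎

### 3.2. Main Theorem

**Theorem 3** *Assume*

1. *$\mathcal P$ has compact support.*
2. *Either $\nu_2>0$, or no limit point of $\{W_t\}$ has a zero column.*
3. *For some $\mu>0$, $\tilde f_t$ is $\mu$-strongly convex for all large $t$.*

*Then, almost surely, $\tilde f_t(W_t)$ and $f(W_t)$ converge to the same limit, $\{W_t\}$ is bounded, and all its limit points are stationary. Hence the distance from $W_t$ to the stationary set tends to zero.*

Assumptions 2 and 3 are properties of a run, and $\mu$ may depend on the run. The conclusion holds on almost every run that has them. Assumption 2 replaces the requirement in [1] that the claimed limit have full column rank, and Section 3.3 treats the case where it is dropped. Assumption 3 is the strong convexity of [1], read uniformly in $t$ as in [2, 3].

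**Proof** *(1) The dictionaries are bounded.* Since $W_t$ minimizes $\tilde f_t$ over the convex set $\mathcal C$, for large $t$ we have

$$\tfrac\mu2\|W-W_t\|^2\le\tilde f_t(W)-\tilde f_t(W_t)\qquad(W\in\mathcal C). \tag{7}$$

By (2), $\tilde f_t(0)$ is bounded, so taking $W=0$ bounds $W_t$. By Assumption 2, the limit points form a compact subset of $U$. Thus $W_t$ eventually stays in some $U_n$, and we may fix a run satisfying (5) and (6).

*(2) The surrogate values converge.* Put $m_t=t\tilde f_t(W_t)$. Using $W_t$ as a candidate at time $t+1$ gives

$$m_{t+1}\le m_t+\ell(v_{t+1},W_t). \tag{8}$$

Let $u_t=(m_t-M_t)/t$. By (8), (6) and (5),

$$(t+1)u_{t+1}-tu_t\ \le\ f(W_t)\ \le\ u_t+O(t^{-1/3}). \tag{9}$$

Hence $u_{t+1}\le u_t+O(t^{-4/3})$. These errors are summable and $u_t$ is bounded below, so $u_t$ has a finite limit $a$. By (5), $\tilde f_t(W_t)\to a$.

*(3) Every limit point $\bar W$ has $f(\bar W)\ge a$.* For $j\ge t$, the nonnegativity of the $g_i$ and (8) give $t\tilde f_t(W_j)\le m_j\le m_t+b(j-t)$. So, by (7),

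$$\|W_j-W_t\|^2\le\frac{2b}{\mu}\cdot\frac{j-t}{t}. \tag{10}$$

Fix $\delta>0$ and let $T=\lceil(1+\delta)t\rceil$. Summing the first inequality of (9) gives

$$\frac{Tu_T-tu_t}{T-t}\le\max_{t\le j<T}f(W_j).$$

The left side tends to $a$. Let $t\to\infty$ along a subsequence with $W_t\to\bar W$. By (10),

$$a\le\sup\{f(W):\|W-\bar W\|^2\le3b\delta/\mu\}.$$

Now let $\delta\to0$ and use the continuity of $f$ at $\bar W$.

*(4) Every limit point is stationary.* The codes are bounded by Lemma 1, and so are the coefficients of $\tilde f_t$. Along a further subsequence, $\tilde f_t$ therefore converges coefficientwise to a polynomial $q$. Then $\bar W$ minimizes $q$ on $\mathcal C$, and $q\ge f$ on $U$ by (6). Moreover,

$$a=q(\bar W)\ge f(\bar W)\ge a.$$

So $q$ touches $f$ from above at $\bar W$, and (1) holds with $G=\nabla q(\bar W)$. Finally, $f$ is continuous and equal to $a$ at every limit point of the bounded sequence $\{W_t\}$. Hence $f(W_t)\to a$. ∎

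In the model of [2], $L$ is strongly convex in the code exactly when $\nu_2>0$, since otherwise it is piecewise linear along the directions $(d,-Wd)$. When $\nu_2>0$, Assumption 2 is automatic and $f$ is differentiable by Lemma 1. Theorem 3 then gives the conclusions of [2, Theorems 1 and 2]. If also $\nu_1>0$, only Assumption 1 is needed.

### 3.3. Dropping Assumption 2

This complement is not needed for Theorem 3. It costs one covering argument.

**Proposition 4** *In the original model, under Assumptions 1 and 3 alone, almost surely $\{W_t\}$ is bounded and $\tilde f_t(W_t)$ converges. Every limit point $\bar W$ with no zero column is stationary, and $f(\bar W)=\lim_t\tilde f_t(W_t)$.*

**Proof** For such a $\bar W$, the preceding proof used Assumption 2 only to obtain the following three facts. Write $f_t=\frac1t\sum_{i\le t}\ell(v_i,\cdot)\le\tilde f_t$.

*First, $f(W_t)\le\tilde f_t(W_t)+O(t^{-1/3})$.* The loss depends on $W$ only through the cone $\{Wh:h\ge0\}$. So any nonzero $W\ge0$ can be replaced by a nonnegative matrix with unit column sums: rescale its nonzero columns, and copy one of them over each zero column. These matrices lie in $U_K$ and have a $1/t$-net of size $O(t^{FK})$. At $x=t^{2/3}$, the bound (4) remains summable after a union bound over this net and the zero matrix. Lemma 1(a) then gives $\sup_{W\ge0}|f_t(W)-f(W)|=O(t^{-1/3})$ almost surely.

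*Second, the coefficients of $\tilde f_t$ are bounded along a subsequence with $W_t\to\bar W$.* We have $\sigma(W_t)\to\sigma(\bar W)>0$, while (2), (3) and (8) give

$$\frac{\sigma(W_t)^2}{F}\sum_{i\le t}\|h_i\|_1^2\le\sum_{i\le t}\|W_th_i\|^2\le4m_t+2\sum_{i\le t}\|v_i-r_i\|^2=O(t).$$

This suffices, because the coefficients of $g_i$ are $O(1+\|h_i\|_1^2)$.

*Third, $q\ge f$ on $U$.* By (4), almost surely $f_t\to f$ at all rational points of $U$. So $q\ge f$ at those points, and on $U$ by continuity. ∎

## 4. A COUNTEREXAMPLE

In the original model $f(2W)=f(W)$, so the matrix $W^*$ in [1] is not unique. We show that the claim fails however $W^*$ is chosen, and even if only convergence of the loss to its minimum is required.

**Proposition 5** *Take the original model with $F=2$, $K=1$, $\lambda=1$ and $W_0=(1,1)^\top$. For $p\in(0,1)$, put $A=3+1/p$. Let $v=(1,A)^\top$ with probability $p$, and $v=(1,0)^\top$ otherwise.*

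*(a) The minimum of $f$ on $\mathcal C$ is attained, and every minimizer has full column rank. All subproblems have unique solutions. There is a deterministic $\mu>0$ such that $\tilde f_t$ is $\mu$-strongly convex for every $t\ge1$.*

*(b) With probability tending to one as $p\to0$, we have $f(W_t)\ge\min_{\mathcal C}f+\frac12$ for all $t$, and no limit point of $\{W_t\}$ is a minimizer.*

**Proof** *(1) Codes.* Let $W=w(1,s)^\top$ with $w>0$ and *slope* $s\ge0$, and let $v=(1,c)^\top$ with $c\ge0$. For fixed $h$, the optimal outlier vector is $r=(v-Wh-\mathbf 1)_+$. The remaining cost, as a function of $x=wh$, has derivative $x-1-s\min(c-sx,1)$. This is strictly increasing and negative at $0$. So the code is unique, and

$$\frac1{1+s^2}\le x\le1+s,\qquad y:=v-r=(1,\eta)^\top,\qquad 0\le\eta\le\min(c,\,1+s+s^2). \tag{11}$$

Since $h>0$, the residual $e=y-Wh$ is orthogonal to $W$, and $\|e\|\le\|y\|$.

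*(2) Dictionaries.* With $B_t=\sum_{i\le t}h_i^2$, the update is

$$W_t=\frac1{B_t}\sum_{i\le t}h_iy_i=W_{t-1}+\frac{h_te_t}{B_t}.$$

Its first entry is positive, and its slope is $s_t=\sum_{i\le t}h_i\eta_i\big/\sum_{i\le t}h_i\in[0,A]$.

We have $h_1\ge\frac12$, and $h_i^2/B_i^2\le1/B_{i-1}-1/B_i$ for $i\ge2$. Thus $\sum_ih_i^2/B_i^2\le8$, and orthogonality gives

$$2\le\|W_t\|^2\le2+8\max_{i\le t}\|y_i\|^2. \tag{12}$$

By (11) and (12), whenever $s_0,\dots,s_{t-1}\le S$, the coefficients $h_1,\dots,h_t$ lie in an interval $[\alpha_S,\beta_S]\subset(0,\infty)$ depending only on $S$. Taking $S=A$, the Hessian $(B_t/t)I$ of $\tilde f_t$ is at least $\alpha_A^2I$.

*(3) Losses.* If $W$ has slope at most $1$, then (11) gives $\|r\|_1\ge A-3$ for the sample $(1,A)^\top$. Hence $f(W)\ge p(A-3)=1$. Likewise $f(0)\ge p(A-1)>1$, whereas $f((1,A)^\top)\le\frac12$. On nonzero $W\ge0$, the function $f$ is continuous and scale invariant. So its minimum is attained, and only at nonzero matrices. This proves (a).

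*(4) The slope stays at most $1$.* Let $\varepsilon=\alpha_1/(3\beta_1)$, which does not depend on $p$. Let $N_t$ count the samples equal to $(1,A)^\top$ up to time $t$, and let $E$ be the event that $N_t\le\varepsilon t$ for all $t$. On $E$, induction from $s_0=1$ and (11) give

$$s_t\le\frac{3\beta_1N_t}{\alpha_1t}\le1.$$

So $f\ge1$ at every $W_t$. The same holds at every limit point, since these are nonzero by (12). For $p\le\varepsilon/2$, a union bound and (4) give

$$\mathbb P(E^c)\le\sum_{t\ge1}\min\{pt,\ 2e^{-\varepsilon^2t/8}\}.$$

This tends to zero with $p$, by dominated convergence. ∎

## 5. DISCUSSIONS

We discuss two issues. The first is the relation to previous proofs. The route of [3], followed in [2], in the sketch in [1] and in [4, Propositions 3.3 and 3.4], rests on four tools. The proof of Theorem 3 uses none of them.

| Previous proofs | Proof of Theorem 3 |
|---|---|
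| An empirical-process rate for the uniform distance between $f_t$ and $f$ | Inequality (4) for finitely many coefficients; $f_t$ never appears |
| The quasi-martingale convergence theorem | The numerical inequality $u_{t+1}\le u_t+O(t^{-4/3})$ |
| A stability lemma giving steps of size $O(1/t)$ | Inequality (10), from $g_i\ge0$ and $\ell\le b$ |
| A lemma on series, applied after bounding both the weighted sum and the increments of the surrogate gap | One average over the window $[t,(1+\delta)t)$ |

Several ingredients are borrowed. Inequality (8) and the touching argument in step (4) come from [3], and the use of an open set around the feasible points follows [5]. Treating the noise in the sufficient statistics as a finite-dimensional martingale is standard for online EM [10], and [11] places dictionary learning in that framework. The framework works with a mean field, defined in [11] through a unique optimal code. We need only the inequality $\bar g_i\ge\chi_if$. The window in step (3) is the classical Tauberian device for slowly oscillating sequences [12]. The results of [4–7] also cover settings that we do not treat, such as general surrogates, other weights and dependent data.

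The second issue is scope. By Proposition 5, "stationary" cannot be strengthened to "optimal" in Theorem 3. We do not claim that $\{W_t\}$ converges to a single point. Nor do we treat a strong convexity modulus that tends to zero, or subproblems solved by finitely many multiplicative updates.

## 6. REFERENCES

[1] R. Zhao and V. Y. F. Tan, "Online nonnegative matrix factorization with outliers," in *IEEE ICASSP*, 2016, pp. 2662–2666.

[2] R. Zhao and V. Y. F. Tan, "Online nonnegative matrix factorization with outliers," *IEEE Trans. Signal Process.*, vol. 65, no. 3, pp. 555–570, 2017. arXiv:1604.02634.

[3] J. Mairal, F. Bach, J. Ponce, and G. Sapiro, "Online learning for matrix factorization and sparse coding," *J. Mach. Learn. Res.*, vol. 11, pp. 19–60, 2010.

[4] J. Mairal, "Stochastic majorization-minimization algorithms for large-scale optimization," in *NIPS*, 2013, pp. 2283–2291.

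[5] M. Razaviyayn, M. Sanjabi, and Z.-Q. Luo, "A stochastic successive minimization method for nonsmooth nonconvex optimization with applications to transceiver design in wireless communication networks," arXiv:1307.4457, 2013.

[6] H. Lyu, D. Needell, and L. Balzano, "Online matrix factorization for Markovian data and applications to network dictionary learning," arXiv:1911.01931, 2019.

[7] H. Lyu, "Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates," arXiv:2201.01652, 2022.

[8] J. M. Danskin, *The Theory of Max-Min and Its Application to Weapons Allocation Problems*, Springer, 1967.

[9] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Math. J.*, vol. 19, pp. 357–367, 1967.

[10] O. Cappé and E. Moulines, "On-line expectation–maximization algorithm for latent data models," *J. R. Stat. Soc. Ser. B*, vol. 71, no. 3, pp. 593–613, 2009.

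[11] A. Dieuleveut, G. Fort, M. Hegazy, and H.-T. Wai, "Federated majorize-minimization: Beyond parameter aggregation," arXiv:2507.17534, 2025.

[12] G. H. Hardy, *Divergent Series*, Oxford University Press, 1949.
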